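# What a Point Set Is Worth: The Exchange Rate between Points, Dimension and Alignment in KME-CLIP

Claude

*Autonomous unpublished manuscript*

## Abstract

KME-CLIP replaces the inner product of CLIP by the logarithm of a Gaussian kernel sum over two point sets. It is universal in fixed dimension as the point sets grow. We determine how much dimension the points can replace. Consider $m$ pairs of points in dimension $d$, and let $\gamma$ be the mean squared distance between matched points in units of the bandwidth. On correlated bits, which a wide enough CLIP fits exactly, we prove that the information captured by the best model has order

$$d+\log m+\sqrt{d\,\log m\,\log\gamma}$$

until it saturates. This holds up to logarithmic factors in the input length, for $d\le\gamma\le \mathrm{poly}(m)$ and arbitrary encoders. The square-root term is attained by a construction that simulates every CLIP model. Its optimality follows from a new rectangle theorem for positive low-rank matrices. As consequences, the outer logarithm can cost exponentially many points at every bandwidth, and keeping the two modalities apart can save exponentially many.

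## 1 Introduction

The optimal similarity for multimodal contrastive learning is the pointwise mutual information (PMI). CLIP (Radford et al., 2021) approximates it by one inner product. Yoshida et al. (2025) observed that its exponential is an $L^2$ inner product under conditional independence. They proposed KME-CLIP, which represents each input by a weighted point set and takes the logarithm of a kernel inner product. They proved that enough points bring the loss arbitrarily close to its minimum, even in dimension two.

Points can therefore replace dimensions, but universality does not say at what price. A set of $m$ points in $\mathbb R^d$ has $md$ coordinates, so one might expect it to do the work of an $md$-dimensional vector. That paper also raises two related questions. Does a small modality gap limit accuracy? And what does the outer logarithm contribute, given that removing it worsened PMI approximation on synthetic mixtures but improved retrieval on real data?

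We study all three questions through one formula. Our contributions are:

1. We determine, up to logarithmic factors, the optimal contrastive loss of KME-CLIP on correlated bits as a function of dimension, point-set size and alignment (Section 3.2).
2. We show that every $D$-dimensional CLIP model can be reproduced uniformly with $d\cdot\log m\cdot\log(1/\sigma)\approx D^2$, where $\sigma$ is the bandwidth (Section 4.1).
3. We prove a converse for arbitrary encoders and weights. Its main ingredient is a square-root bound for rectangles in positive real matrices of low rank (Section 4.2).
4. We deduce exponential separations between KME-CLIP and its variant without the logarithm, and between aligned and unaligned KME-CLIP (Section 3.3).

## 2 Preliminaries

Logarithms are natural. Positive constants $c,C$ may change between occurrences, and a subscript indicates what they depend on.

### 2.1 Contrastive loss and KME-CLIP

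For a similarity $S$, the population loss is

$$L_S=-\frac12\mathbb E_{p(x,y)}\log\frac{e^{S(x,y)}}{\mathbb E_{p(x')}e^{S(x',y)}}-\frac12\mathbb E_{p(x,y)}\log\frac{e^{S(x,y)}}{\mathbb E_{p(y')}e^{S(x,y')}}.$$

Its minimum is $-I(X;Y)$, attained by PMI. We call $-L_S$ the *captured information*. Adding a constant to $S$ leaves $L_S$ unchanged, and changing $S$ uniformly by at most $\epsilon$ changes $L_S$ by at most $2\epsilon$.

A $D$-dimensional CLIP model has $S(x,y)=g^{\mathcal X}(x)^\top g^{\mathcal Y}(y)/\tau$, with unit vectors in $\mathbb R^D$. A KME-CLIP model has

$$S(x,y)=\log\sum_{i=1}^{m_{\mathcal X}}\sum_{j=1}^{m_{\mathcal Y}}w_i^{\mathcal X}(x)\,w_j^{\mathcal Y}(y)\exp\left(-\frac{\|f_i^{\mathcal X}(x)-f_j^{\mathcal Y}(y)\|^2}{2\sigma^2}\right),\tag{1}$$

with positive weights and unit vectors in $\mathbb R^d$, $d\ge2$. The encoders and weights are arbitrary functions. We write $m=m_{\mathcal X}m_{\mathcal Y}$. The control *KME-no-log* of Yoshida et al. uses the sum in (1) without the logarithm.

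**Definition 1 (Misalignment).** Draw a true pair $(X,Y)$, then draw indices $(i,j)$ with probability proportional to their summand in (1). The misalignment of the model is

$$\gamma=\mathbb E\,\|f_i^{\mathcal X}(X)-f_j^{\mathcal Y}(Y)\|^2/\sigma^2.$$

We always have $\gamma\le4/\sigma^2$. CLIP is the case $m=1$ with unit weights and $\sigma^2=\tau$. There $\gamma=2(1-\mathrm{Align})/\tau$, where $\mathrm{Align}$ is the mean cosine of true pairs. Thus $\gamma$ extends the true-pair alignment diagnostic of Yoshida et al. It is different from the low-modality-gap condition in their Definition 2.

### 2.2 Correlated bits

Let $\mu$ be uniform on $\{\pm1\}^n$, with $n\ge2$. Under $P_\rho$, the pairs $(X_i,Y_i)$ are independent, have uniform marginals, and satisfy $\mathbb EX_iY_i=\rho$. For $\rho\in(0,1)$,

$$\mathrm{PMI}(x,y)=\beta\,x^\top y+\mathrm{const},\qquad \beta=\operatorname{artanh}\rho.$$

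Hence $n$-dimensional CLIP is exact. The optimal loss is $-nI_\rho$, where $I_\rho=I(X_1;Y_1)$.

The two modalities are conditionally independent given a finite latent variable $Z$. Independently for each $i$, with probability $\rho$ let $X_i=Y_i=Z_i$ be a uniform sign. Otherwise set $Z_i=*$ and draw $X_i,Y_i$ independently.

We use hypercontractivity and reverse hypercontractivity in the following forms (Mossel et al., 2006; O'Donnell, 2014). For $E,F\subset\{\pm1\}^n$ and $0\le\xi<1$,

$$P_\xi(E\times F)\le(\mu(E)\mu(F))^{1/(1+\xi)},\tag{2}$$

$$P_{-\xi}(E\times F)\ge(\mu(E)\mu(F))^{1/(1-\xi)}.\tag{3}$$

## 3 Main result

### 3.1 Key insight: points guess and the kernel checks

The logarithm of a sum of $m$ positive terms is within $\log m$ of the logarithm of the largest term. A single pair of points must therefore supply almost the whole score. The choice of that pair acts as a guess of $\log m$ nats, which the kernel checks.

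If matched points are close, the kernel can essentially check only equality. If they are far apart relative to $\sigma$, it can check bilinear equations in long integers. Checking an equation in $k$ variables uses about $k^2$ dimensions, because its residual is squared. This produces a square root in the trade-off, and our converse shows that the square root cannot be avoided.

### 3.2 The exchange rate

Let $\mathcal I(d,m,\Gamma)$ be the supremum of $-L_S$ under $P_\rho$ over KME-CLIP models in dimension $d$, with at most $m$ pairs of points and with $\gamma\le\Gamma$. Define

$$\Phi(d,m,\Gamma)=d+\log m+\sqrt{d\,\log m\,\log\Gamma}.$$

**Theorem 1.** *Let $0<\rho<1/2$. For all $n,d\ge2$, $m\ge1$ and $\Gamma\ge d$,*

$$\frac{c_\rho}{\log n}\min\{n,\Phi(d,m,\Gamma\wedge m)\}\le\mathcal I(d,m,\Gamma)\le C_\rho\log n\cdot\min\{n,\Phi(d,m,\Gamma\wedge m^d)\}.$$

Here $\wedge$ denotes the minimum. The proof is in Appendix B.4.

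Whenever $\Gamma\le m^{O(1)}$, the two sides agree up to the factors of $\log n$. This range covers every bandwidth that is at least inverse polynomial in $m$.

On these data, $D$-dimensional CLIP captures $DI_\rho$ nats by using $D\le n$ coordinates. We can therefore read $\Phi$ as an effective CLIP dimension. Its last term is the geometric mean of two description lengths: $\log m$ to name a pair of points, and about $d\log\Gamma$ to locate one point relative to its partner.

### 3.3 The outer logarithm and the modality gap

Without the logarithm, points and dimensions do multiply.

**Proposition 2.** *Let $D\le m_0(d-1)$. Every $D$-dimensional CLIP similarity can be approximated uniformly to any accuracy, up to an additive constant, by KME-no-log in dimension $d$ with $m_{\mathcal X}=m_{\mathcal Y}=m_0$.*

The proof is in Appendix A. In particular, $\lceil n/(d-1)\rceil$ points per modality give KME-no-log arbitrarily small excess loss on $P_\rho$. The next result, proved in Appendix B.5, gives the corresponding numbers for KME-CLIP at every correlation.

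**Corollary 3.** *Fix $\rho\in(0,1)$. There is $c=c_\rho>0$ such that, for large $n$ and $2\le d\le cn/\log n$, every KME-CLIP model with $L_S\le-nI_\rho+cn$ satisfies:*

- *(a) $m\ge\exp(cn/d)$, at every bandwidth;*
- *(b) $m\ge\exp(cn/\sqrt d)$, if $\gamma\le m$;*
- *(c) $m\ge\exp(cn)$, if $\gamma\le n$.*

*Excess loss at most $1/n$ is attainable with $\log m=O_\rho(n\log n/\sqrt d)$ in case (b), and with $\log m=O(n)$ in case (c).*

For example, take $d\approx\sqrt n$. KME-no-log needs only about $\sqrt n$ points per modality. KME-CLIP needs $\exp(\tilde\Theta(n^{3/4}))$ pairs of points when $\gamma\le m$, and $\exp(\Theta(n))$ when $\gamma\le n$. The last constraint is mild: the exact $n$-dimensional CLIP model satisfies it.

## 4 Theory

### 4.1 Simulation of CLIP by KME-CLIP

The construction does not depend on the data distribution.

**Theorem 4.** *Consider a $D$-dimensional CLIP similarity with temperature $\tau$. Let $0<\epsilon\le1$ and $\ell=\log(2D(1+1/\tau)/\epsilon)$. Let $J,B,k$ be positive integers with $JBk\ge D$. In every dimension $d\ge J(k+1)^2+2$, some KME-CLIP model approximates this similarity uniformly within $\epsilon$ and satisfies*

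$$m_{\mathcal Y}=1,\qquad\log m_{\mathcal X}\le CJB\ell,\qquad\log(4/\sigma^2)\le CB\ell.$$

The proof is in Appendix B.1. At the smallest allowed $d$, the three resources have product $O((JBk\ell)^2)$. Every image point in the construction is at distance at least $\sqrt2$ from every text point.

### 4.2 Limitation of KME-CLIP

**Rectangles in positive low-rank matrices.** The logarithm of each summand in (1) is a matrix of rank at most $d+2$. After normalization it is bounded above. The next theorem exploits this one-sided bound. A *rectangle* is a product of a set of rows and a set of columns.

**Theorem 5.** *Let $Q$ be a product probability measure on the entries of a finite real matrix $H$ of rank at most $r$, with $1\le H\le M$ and $M>1$. Let $A$ be a set of entries on which $H\le2$, and suppose $Q(A)\ge e^{-a}$ with $a>0$. Then there is a rectangle $E\times F$ on which $H\le64r$ and for which*

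$$\log\frac1{Q(A\cap(E\times F))}\le\min\left\{6a+18\sqrt{ra\log M}+\log4,\ \ (r+1)a+\log(r+1)\right\}.$$

The first bound is the new one. We prove it in Appendix B.2 by minimizing an entropy functional over couplings supported on $A$. At a minimizer, large singular values of the coupling cannot lower the mean of $H$, and the rank limits the total effect of the small ones.

**From rectangles to the loss.** Suppose a model captures much information. Conditioning on $Z$ and applying Theorem 5 gives rectangles on which its score is high. By (3), these rectangles retain substantial mass when the correlation is lowered. This contradicts the normalization in the loss unless the following bounds hold.

**Theorem 6.** *For a KME-CLIP model on $P_\rho$, put*

$$b=d\log(dn)+\log m+\min\left\{\sqrt{d\,\log(nm)\,\log(2+\gamma)},\ d\log m\right\}.$$

- *(a) If $0<\rho<1/2$, then $-L_S\le C_\rho b$.*
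- *(b) For every $\rho\in(0,1)$, the excess loss satisfies $L_S+nI_\rho\ge c_\rho n-C_\rho b$.*

The proof is in Appendix B.3. It does not use the normalization of the encoders.

## 5 Related Work

**Expressivity of contrastive models.** Uesaka et al. (2025) and Yoshida et al. (2025) proved approximation theorems for kernel point sets. Stuart and Wolf (2026) proved universality of CLIP as its dimension grows. These results do not give lower bounds on point-set size.

**Single and multiple vectors.** Jayaram (2026) and Jayaram et al. (2026) bounded from below the dimension that one vector needs to approximate late-interaction scores. Agarwal et al. (2026) proved an exponential separation for preserving rankings. We treat the reverse simulation, for the score (1) and in expected loss.

**Arithmetic dimension reduction.** Theorem 4 adapts known ideas. Guessing and checking block inner products goes back to Aaronson and Wigderson (2009). Williams (2018) and Chen (2018) pack blocks into long integers, square the residual by tensoring, and convert inner products into distances. The Chinese remainder packing is Chen's, and Saha et al. (2026) take this line of reductions further. We use these devices to reproduce a real-valued similarity, and we prove that the resulting trade-off is optimal up to logarithms.

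**Rectangles and rank.** Square-root bounds for Boolean matrices are due to Lovett (2016) and Sudakov and Tomon (2023). Hunter et al. (2024) extended them to nonnegative integer matrices of bounded average. For set-intersection matrices on $r$ elements with zero density $e^{-a}$, they obtained the exponent $O(\sqrt{ra})$. They also showed that this exponent fails for signed matrices. Theorem 5 covers arbitrary positive real matrices at any density, with logarithmic dependence on their range. Its second bound is an approximate version of known point–hyperplane incidence bounds (Singer and Sudan, 2022).

**Other related work.** Our use of (2) follows lower bounds for locality-sensitive hashing (O'Donnell et al., 2014). Second-order perturbation of a joint law is a standard device in the study of maximal correlation (see Anantharam et al., 2013).

## 6 Conclusion

On correlated bits, KME-CLIP has effective dimension $d+\log m+\sqrt{d\log m\log\gamma}$, up to logarithmic factors. For aligned embeddings, dimension and $\log m$ only add. A large modality gap lets them interact, but they remain far less effective than the same points without the outer logarithm.

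Two cases remain open. When $\gamma$ is superpolynomial in $m$, our bounds can differ by a further factor of up to $\sqrt d$. When $\rho\ge1/2$, we obtain Corollary 3 but not the full formula of Theorem 1.

All our results concern representation. They do not show that training finds the arithmetic construction, or that the separation explains the behavior of KME-no-log on real data.

## Appendix A. Proof of Proposition 2

Pad $g^{\mathcal X}(x)/\sqrt\tau$ and $g^{\mathcal Y}(y)/\sqrt\tau$ with zeros. Split them into blocks $p_i(x),q_i(y)\in\mathbb R^{d-1}$ for $i\le m_0$. Choose distinct unit vectors $z_i\in\mathbb R^d$, and identify the $i$-th block isometrically with $z_i^\perp$. For $\delta>0$ and small $\sigma$, set

$$f_i^{\mathcal X}=\sqrt{1-\sigma^2\delta\|p_i\|^2}\,z_i+\sigma\sqrt\delta\,p_i,\qquad w_i^{\mathcal X}=\delta^{-1/2}e^{\delta\|p_i\|^2/2}.$$

Define the text side in the same way from $q_i$.

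As $\sigma\to0$, the terms with $i\ne j$ vanish uniformly. Also, $\|f_i^{\mathcal X}-f_i^{\mathcal Y}\|^2/\sigma^2\to\delta\|p_i-q_i\|^2$ uniformly. The kernel sum therefore converges uniformly to

$$\frac1\delta\sum_ie^{\delta p_i^\top q_i}=\frac{m_0}\delta+\frac{g^{\mathcal X}(x)^\top g^{\mathcal Y}(y)}\tau+O_\tau(\delta).$$

Choose $\delta$ small, and then $\sigma$ small. ∎

## Appendix B. Proof of the theorems

### B.1 Proof of Theorem 4

We may assume $J,B,k\le D$, since capping each at $D$ preserves $JBk\ge D$. Unused dimensions are padded with zeros.

**Rounding.** Let $\Lambda=\lceil4\sqrt D/(\tau\epsilon)\rceil$. Round the coordinates of $\Lambda g^{\mathcal X}(x)$ and $\Lambda g^{\mathcal Y}(y)$ toward zero. This gives integer vectors $p(x),q(y)$ of norm at most $\Lambda$. The score $S'=p^\top q/(\Lambda^2\tau)$ satisfies $|S'|\le1/\tau$. It differs from the CLIP score by at most $2\sqrt D/(\Lambda\tau)\le\epsilon/2$.

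**Packing.** Split $p,q$ into blocks $p_{jb},q_{jb}\in\mathbb Z^k$ for $j\le J$ and $b\le B$. Each $p_{jb}^\top q_{jb}$ lies in $[-\Lambda^2,\Lambda^2]$. Let $n_1,\dots,n_B$ be the first $B$ primes above $2\Lambda^2$, and let $N=\prod_bn_b$. The $i$-th prime is $O(i^2)$, so $\log N=O(B\ell)$.

By the Chinese remainder theorem, choose $\bar p_j(x),\bar q_j(y)\in\{0,\dots,N-1\}^k$ congruent to $p_{jb},q_{jb}$ modulo $n_b$ for every $b$. Put $K=kN^2$ and

$$z_j(x,y)=\bar p_j(x)^\top\bar q_j(y)\in\{0,\dots,K-1\}.$$

The residue of $z_j$ modulo $n_b$ determines $p_{jb}^\top q_{jb}$. Writing $z=(z_1,\dots,z_J)$, we therefore have $S'=\varphi(z)$ for some function $\varphi:\{0,\dots,K-1\}^J\to[-1/\tau,1/\tau]$.

**Checking.** Use one image point for each $c\in\{0,\dots,K-1\}^J$, so that $m=K^J$. Define the concatenations

$$U_c(x)=\big((\bar p_j(x),-c_j)^{\otimes2}\big)_{j\le J},\qquad V(y)=\big((\bar q_j(y),1)^{\otimes2}\big)_{j\le J}.$$

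They have $J(k+1)^2$ coordinates and norm at most $R=2\sqrt JK^2$. Moreover, $U_c^\top V=\|z-c\|^2$. Set

$$f_c^{\mathcal X}=\left(-\frac{U_c}R,\ \sqrt{1-\frac{\|U_c\|^2}{R^2}},\ 0\right),\qquad f^{\mathcal Y}=\left(\frac VR,\ 0,\ \sqrt{1-\frac{\|V\|^2}{R^2}}\right).$$

Let $\lambda=2/\tau+\log(2m/\epsilon)$ and $\sigma^{-2}=\lambda R^2$. Take weights $w_c^{\mathcal X}=e^{\varphi(c)+\sigma^{-2}}$ and $w^{\mathcal Y}=1$. Then

$$e^{S(x,y)}=\sum_ce^{\varphi(c)-\lambda\|z-c\|^2}.$$

The term $c=z$ equals $e^{S'}$. The other terms sum to at most $me^{1/\tau-\lambda}\le(\epsilon/2)e^{S'}$. Hence $0\le S-S'\le\epsilon/2$.

Finally, $\log K=O(B\ell)$ and $\lambda\le e^{O(\ell)}$, which give the stated bounds on $m$ and $\sigma$. ∎

### B.2 Proof of Theorem 5

We first find a coupling whose marginals make $H$ small on average.

**Lemma 7.** *Under the assumptions of Theorem 5, there is a probability measure $\pi$ on $A$, with marginals $\pi_1,\pi_2$, such that*

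$$\mathrm{KL}(\pi\|Q)\le3a+9\sqrt{ra\log M},\qquad\mathbb E_{\pi_1\otimes\pi_2}H\le4.$$

*Proof.* Write $Q=Q_1\otimes Q_2$. Put

$$\theta=\min\left\{\tfrac12,\sqrt{a/(r\log M)}\right\},\qquad\kappa=8r\theta^2.$$

For a probability measure $\pi$ on $A\cap\operatorname{supp}Q$, define $N(\pi)=\mathbb E_{\pi_1\otimes\pi_2}H$ and

$$\mathcal J(\pi)=\theta\,\mathrm{KL}(\pi\|Q)+I(\pi)+\kappa\log N(\pi).$$

Here

$$I(\pi)=\mathrm{KL}(\pi\|Q)-\mathrm{KL}(\pi_1\|Q_1)-\mathrm{KL}(\pi_2\|Q_2)$$

is the mutual information of $\pi$. The functional is continuous on a compact simplex, so it has a minimizer $\pi$.

All three terms of $\mathcal J$ are nonnegative. Its value at $Q(\cdot\mid A)$ is at most $\theta a+a+\kappa\log M$. Therefore

$$\mathrm{KL}(\pi\|Q)\le a+a/\theta+8r\theta\log M\le3a+9\sqrt{ra\log M}.$$

It remains to show $N(\pi)\le4$. Suppose that $N(\pi)>4$.

**Spectral decomposition.** Let $K=H/N(\pi)$, regarded as an integral operator from $L^2(\pi_2)$ to $L^2(\pi_1)$. Write $L_0^2$ for the subspace of mean-zero functions. Define $T:L_0^2(\pi_2)\to L_0^2(\pi_1)$ by $T\psi(x)=\mathbb E_\pi[\psi(Y)\mid X=x]$.

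Let $t_i>0$ be the nonzero singular values of $T$, with orthonormal singular functions $u_i,v_i$. The density of $\pi$ with respect to $\pi_1\otimes\pi_2$ is $1+\sum_it_iu_i(x)v_i(y)$. Since $H\le2$ on $A$,

$$\sum_it_i\langle u_i,Kv_i\rangle=\mathbb E_\pi K-1<-\tfrac12.\tag{4}$$

**Second variation.** For $\phi\in L_0^2(\pi_1)$ and $\psi\in L_0^2(\pi_2)$, multiply $\pi$ by $1+\varepsilon(\phi(x)+\psi(y))$. This is admissible for small $|\varepsilon|$. The marginals are multiplied by $1+\varepsilon\tilde\phi$ and $1+\varepsilon\tilde\psi$, where

$$\tilde\phi=\phi+T\psi,\qquad\tilde\psi=\psi+T^*\phi.$$

In general, the second derivative of $\mathrm{KL}(p(1+\varepsilon h)\|q)$ at zero is $\mathbb E_ph^2$. The quantity $N$ is multiplied by $1+c\varepsilon+\langle\tilde\phi,K\tilde\psi\rangle\varepsilon^2$ for some real $c$. Thus $\log N$ has second derivative $2\langle\tilde\phi,K\tilde\psi\rangle-c^2$. Minimality gives

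$$0\le(1+\theta)\big(\langle\phi,\tilde\phi\rangle+\langle\psi,\tilde\psi\rangle\big)-\|\tilde\phi\|^2-\|\tilde\psi\|^2+2\kappa\langle\tilde\phi,K\tilde\psi\rangle,\tag{5}$$

where we used $\mathbb E_\pi(\phi+\psi)^2=\langle\phi,\tilde\phi\rangle+\langle\psi,\tilde\psi\rangle$.

**Large singular values.** Taking $(\phi,\psi)=(u_i,v_i)$ in (5) yields

$$\kappa(1+t_i)\langle u_i,Kv_i\rangle\ge t_i-\theta.$$

Every term of (4) with $t_i\ge\theta$ is therefore nonnegative.

**Small singular values.** Let $U\subset L_0^2(\pi_1)$ and $V\subset L_0^2(\pi_2)$ be the orthogonal complements of the singular functions with $t_i\ge\theta$. The map $(\phi,\psi)\mapsto(\tilde\phi,\tilde\psi)$ preserves $U\oplus V$. It is self-adjoint there, with spectrum in $[1-\theta,1+\theta]$.

We may thus prescribe arbitrary unit vectors $\tilde\phi\in U$ and $\tilde\psi\in V$. For these,

$$\langle\phi,\tilde\phi\rangle+\langle\psi,\tilde\psi\rangle\le\frac2{1-\theta},$$

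so (5) gives

$$\kappa\langle\tilde\phi,K\tilde\psi\rangle\ge-\frac{2\theta}{1-\theta}\ge-4\theta.$$

The same holds with $-\tilde\phi$ in place of $\tilde\phi$. Hence the compression of $K$ to a map $V\to U$ has operator norm at most $4\theta/\kappa$. Its rank is at most $r$, so its trace norm is at most $4r\theta/\kappa$. Consequently,

$$\sum_{t_i<\theta}t_i|\langle u_i,Kv_i\rangle|\le\frac{4r\theta^2}\kappa=\frac12.$$

Together with the nonnegativity of the other terms, this contradicts (4). ∎

*Proof of the first bound in Theorem 5.* Take $\pi$ from Lemma 7. The rows of $H$ span a subspace of $L^1(\pi_2)$ of dimension at most $r$. By Auerbach's lemma, this subspace has a basis of unit vectors $h_i$ whose coordinate functionals have norm one. For $y\in\operatorname{supp}\pi_2$, it follows that

$$H(x,y)\le\|H(x,\cdot)\|_{L^1(\pi_2)}\sum_i|h_i(y)|.$$

Let $E$ consist of the rows of norm at most $16$. Let $F$ consist of the $y\in\operatorname{supp}\pi_2$ with $\sum_i|h_i(y)|\le4r$. Then $H\le64r$ on $E\times F$.

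Since $H>0$, the mean row norm under $\pi_1$ is at most $4$. Markov's inequality gives $\pi_1(E),\pi_2(F)\ge3/4$. Hence $A'=A\cap(E\times F)$ has $\pi(A')\ge1/2$. By data processing,

$$\mathrm{KL}(\pi\|Q)\ge\tfrac12\log\frac1{Q(A')}-\log2,$$

which proves the first bound.

*Proof of the second bound.* Draw $x_0,\dots,x_r\sim Q_1$ and $y\sim Q_2$ independently. By Jensen's inequality, all pairs $(x_i,y)$ lie in $A$ with probability at least $e^{-(r+1)a}$.

The $r+1$ rows are linearly dependent. Dividing a dependence by its coefficient of largest modulus expresses one row as a combination of the others with coefficients in $[-1,1]$. By symmetry, with probability at least $e^{-(r+1)a}/(r+1)$, all pairs lie in $A$ and row $x_0$ has such an expression.

Fix $x_1,\dots,x_r$ for which the conditional probability is at least this large. Let $E$ be the set of rows having such an expression. Let $F=\{y:(x_i,y)\in A\text{ for }1\le i\le r\}$. Then $H\le2r$ on $E\times F$, and $A\cap(E\times F)$ has the required mass. ∎

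### B.3 Proof of Theorem 6

Write $P=P_\rho$.

**Step 1: one summand carries the score.** Of the two normalized ratios in the definition of $L_S$, let $h$ be the one with the larger value of $G=\mathbb E_P\log h$. Then

$$-L_S\le G,\qquad\mathbb E_{P_0}h=1,\qquad h\le2^n.$$

The normalizer depends on only one input, so it can be absorbed into the weights. Thus $h=\sum_{k=1}^me^{s_k}$, where

$$s_k(x,y)=\alpha_k(x)+\alpha'_k(y)-\frac{\|u_k(x)-v_k(y)\|^2}{2\sigma^2}.$$

Each $s_k$ is at most $n$. Put $t=G-1-\log(4nm)$. If $t\le0$, both claims follow, so assume $t>0$.

Since $\log h\le n$ and $G\ge1$, we have $P(\log h\ge G-1)\ge1/n$. Given a true pair, draw $k$ with probability $e^{s_k}/h$. This is the selection in Definition 1. Let $\bar\gamma=2+\gamma$ and $R=\sigma\sqrt{4n\bar\gamma}$. Each of the events

$$e^{s_k}/h<1/(4nm),\qquad\|u_k(X)-v_k(Y)\|>R$$

has probability at most $1/(4n)$. Hence there is a fixed index, which we now omit, such that

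$$A_0=\{(x,y):s(x,y)\ge t,\ \|u(x)-v(y)\|\le R\}$$

has $P(A_0)\ge1/(2nm)$. By Markov's inequality, we also have

$$P_0(s\ge t-1)\le e^{1-t}.\tag{6}$$

**Step 2: restriction to one cell.** Partition $\mathbb R^d$ by a randomly shifted grid of side $2\sqrt dR$. Two points at distance at most $R$ are separated with probability at most $1/2$. Let $p_c$ be the $P$-mass of the pairs in $A_0$ whose two points lie in cell $c$. For some shift, $\sum_cp_c\ge1/(4nm)$.

By (2) and Cauchy–Schwarz,

$$\sum_cp_c^{(1+\rho)/2}\le\sum_c\sqrt{\mu(u\in c)\,\mu(v\in c)}\le1.$$

Thus $\sum_cp_c\le\max_cp_c^{(1-\rho)/2}$, and some cell has

$$p_c\ge(4nm)^{-2/(1-\rho)}=:2e^{-a}.$$

Let $A$ be the corresponding subset of $A_0$, and let $E_0,F_0$ be its projections.

For $x\in E_0$ and $y\in F_0$, choose $(x,y_1),(x_1,y)\in A$. The cell has squared diameter $16d^2n\sigma^2\bar\gamma$. The weight terms cancel in the following comparison:

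$$s(x,y)+s(x_1,y_1)\ge s(x,y_1)+s(x_1,y)-16d^2n\bar\gamma.$$

Since $s(x_1,y_1)\le n$ and $t>0$, we obtain $s(x,y)\ge-17d^2n\bar\gamma$.

On $E_0\times F_0$, the matrix $H=2-s/n$ therefore satisfies $1\le H\le M:=19d^2\bar\gamma$, and $H\le2$ on $A$. Expanding the squared distance shows that its rank is at most $r=d+2$.

**Step 3: rectangles given the latent variable.** Given $Z=z$, the pair has law $\mu_z\otimes\mu_z$, where $\mu_z$ is uniform on a subcube. Call $z$ *good* if $(\mu_z\otimes\mu_z)(A)\ge e^{-a}$. Since $P(A)\ge2e^{-a}$, the latent variable is good with probability at least $e^{-a}$.

For good $z$, apply Theorem 5 to $\mu_z\otimes\mu_z$ conditioned on $E_0\times F_0$. This conditioning event has mass at least $e^{-a}$. We obtain a rectangle $E\times F$ on which $1\le H\le64r$, with

$$(\mu_z\otimes\mu_z)(A\cap(E\times F))\ge e^{-b_1},\qquad b_1=C\left(a+\min\{\sqrt{ra\log M},\ ra\}\right).$$

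The rows $H(x,\cdot)|_F$ for $x\in E$ lie in a sup-norm ball of radius $64r$, in a space of dimension at most $r$. A volume argument partitions them into at most $(1+256rn)^r$ classes of diameter at most $1/n$.

Let $E_z$ be the class carrying the most mass of $A\cap(E\times F)$. Let $F_z$ be the set of $y\in F$ with $(x,y)\in A$ for some $x\in E_z$. Rows of $s$ within $E_z$ differ by at most $1$ on $F$. Therefore

$$s\ge t-1\ \text{ on }E_z\times F_z,\qquad\mu_z(E_z)\mu_z(F_z)\ge e^{-b_2},\tag{7}$$

where $b_2=b_1+r\log(1+256rn)$.

We have $a\le C_\rho\log(nm)$ and $\log M\le C(\log d+\log\bar\gamma)$. Also, $\sqrt{d\log(nm)\log d}\le d\log d+\log(nm)$. It follows that $a+b_2\le C_\rho b$.

**Step 4: lowering the correlation.** Keep the law of $Z$, but give $X_i,Y_i$ correlation $-\xi$ whenever $Z_i=*$, where $0\le\xi<1$. The resulting joint law is $P_{\rho'}$ with $\rho'=\rho-\xi(1-\rho)$. Apply (3) to (7) on the starred coordinates, and average over good $z$. This gives

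$$P_{\rho'}(s\ge t-1)\ge\exp\left(-a-\frac{b_2}{1-\xi}\right).\tag{8}$$

For (a), take $\xi=\rho/(1-\rho)<1$, so that $\rho'=0$. Comparing (6) with (8) yields $t\le C_\rho b$. Hence $-L_S\le G\le C_\rho b$.

For (b), take $\xi=\rho$, so that $\rho'=\rho^2$. Let $R_q$ be the Rényi divergence of order $q$ of one coordinate of $P_{\rho^2}$ from one coordinate of $P_0$. As $q\downarrow1$, it tends to $I_{\rho^2}<I_\rho$. Fix $q>1$, depending only on $\rho$, with $R_q<I_\rho$. Hölder's inequality and (6) give

$$P_{\rho^2}(s\ge t-1)\le\left(e^{nR_q}e^{1-t}\right)^{1-1/q}.$$

Together with (8), this implies $G\le nR_q+C_\rho b$. Claim (b) follows with $c_\rho=I_\rho-R_q$. ∎

### B.4 Proof of Theorem 1

**Upper bound.** We always have $-L_S\le nI_\rho\le n$, which settles the case $d\ge n$. Otherwise $d\log(dn)\le2d\log n$, and we apply Theorem 6(a).

If $\Gamma>m^d$, use the term $d\log m$ in the minimum. It equals the last term of $\Phi(d,m,m^d)$. If $\Gamma\le m^d$, then $m\ge2$. Use the other term, together with $\log(nm)\le C\log n\log m$ and $\log(2+\Gamma)\le2\log\Gamma$.

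**Lower bound.** We give one construction for each term of $\Phi$.

*(i) Dimension.* Let $k=\min\{d,n\}$. Embed the first $k$ bits as a unit vector, and take one point per side with unit weights and $\sigma^2=1/(\beta k)$. This captures $kI_\rho$ nats. Since $\beta\le\rho/(1-\rho^2)$, its misalignment is $2(1-\rho)\beta k\le k\le\Gamma$.

*(ii) Points.* Let $k=\min\{\lfloor\log_2m\rfloor,n\}$. Choose distinct unit vectors $z_c$ for $c\in\{\pm1\}^k$. Give $x$ all these points, with weights $\prod_{i\le k}(1+\rho x_ic_i)$. Give $y$ the single point indexed by its first $k$ bits, with weight one. As $\sigma\to0$, the captured information tends to $kI_\rho$. The misalignment tends to zero, because unequal points are selected with probability exponentially small in $\sigma^{-2}$.

*(iii) Their interaction.* Put $\Gamma'=\Gamma\wedge m$ and $\Psi=\sqrt{d\log m\log\Gamma'}$. Consider Theorem 4 for the exact CLIP model of the first $D\le n$ bits, with $\epsilon=I_\rho/4$. For a suitable $\ell_n=C_\rho\log n$, it gives

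$$\log m_{\mathcal X}\le JB\ell_n,\qquad\log\gamma\le B\ell_n,\qquad-L_S\ge DI_\rho/2.$$

Set $B=\lfloor\log\Gamma'/\ell_n\rfloor$. If $B=0$, then $\Psi\le\sqrt{\ell_n}(d+\log m)$, and (i) and (ii) suffice. Otherwise set $J=\lfloor\log m/\log\Gamma'\rfloor\ge1$. If $4J+2>d$, then $\Psi\le\sqrt6\log m$, and again (i) and (ii) suffice.

In the remaining case, take $k=\lfloor\sqrt{(d-2)/J}\rfloor-1\ge1$. Then $k\ge c\sqrt{d/J}$, so $JBk\ge c\Psi/\ell_n$. The dimension, point and misalignment budgets are all respected. Taking $D=\min\{n,JBk\}$ and using the best of the three constructions completes the proof. ∎

### B.5 Proof of Corollary 3

For small enough $c$, Theorem 6(b) forces $b\ge c'n$, where $c'>0$ depends only on $\rho$. Since $d\log(dn)\le2cn$, decreasing $c$ gives

$$\log m+\min\left\{\sqrt{d\log(nm)\log(2+\gamma)},\ d\log m\right\}\ge c'n/2.$$

The left side is always at most $(d+1)\log m$. If $\gamma\le m$, it is at most $(1+\sqrt d)\log(nm)$. If $\gamma\le n$, it is at most $d\log n+2\log(nm)\le cn+2\log(nm)$. These estimates prove (a), (b) and (c) for small $c$ and large $n$.

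For attainability in (c), use construction (ii) of Appendix B.4 with $k=n$. It is valid for every $\rho\in(0,1)$, and it also handles (b) when $d<6$.

For (b) with $d\ge6$, apply Theorem 4 to the exact CLIP model with

$$\epsilon=1/(2n),\qquad J=1,\qquad k=\lfloor\sqrt{d-2}\rfloor-1,\qquad B=\lceil n/k\rceil.$$

Both $\log m$ and $\log\gamma$ are then $O_\rho(n\log n/\sqrt d)$. If necessary, split points into identical copies that share their weight until $m\ge\gamma$. This changes neither $S$ nor $\gamma$. ∎
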